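\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{keywords}{\centerline{\bf\small
Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hspace*{\fill}$\square$\par\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\eoe}{\hspace*{\fill} $\diamondsuit\quad$}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\lE}{{\underline\E}}
\newcommand{\giv}{{\,|\,}}
\newcommand{\ux}{{\mathrm{X}}}
\newcommand{\us}{{\mathrm{S}}}
\newcommand{\uxs}{{\mathbf{x}}}
\newcommand{\uss}{{\mathbf{s}}}
\newcommand{\mzero}{{\mathcal{M}_0}}

\begin{document}

\title{\vspace{-4ex}\bf\Large\hrule height5pt \vskip 4mm
A Short Proof of the Limits of Learning under Prior Near-Ignorance
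\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near-ignorance priors are meant to let a subject start from very weak
beliefs and still learn from data. Piatti, Zaffalon, Trojani and Hutter
showed that this can fail when the variable of interest is
\emph{latent}: a vacuous upper expectation stays vacuous if the
likelihood is positive and continuous at the maximizers of the function
under study. Their argument goes through two limit theorems for sequences
of priors. In this paper we prove their result, including its version
under a weaker hypothesis, in a few lines and without auxiliary results.
The idea is to add to the likelihood the \emph{gap} between the function
and its maximum. The sum is bounded away from zero, and taking
expectations bounds the posterior gap explicitly by the prior one.
\end{abstract}

\begin{keywords}
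Near-ignorance, latent variables, vacuous expectations, sets of priors,
Bayes' rule.
\end{keywords}

\section{Introduction}\label{sec:introduction}

A subject who knows nothing about a quantity can express this with a set
of priors whose expectations fill the whole range of that quantity. Such
beliefs are called \emph{vacuous}. Beliefs that are vacuous about every
quantity are never revised by data \cite[Section~7.3.7]{Walley1991}.
Under \emph{near-ignorance} they are vacuous only about some quantities,
and then data can be informative, as the \emph{imprecise Dirichlet model}
(IDM) shows \cite{Walley1996}.

Does this remain true when observations are imperfect? For the IDM a
negative answer was given in \cite{Piatti2005}. Piatti, Zaffalon, Trojani
and Hutter \cite[Theorem~1]{Piatti2007} then found a condition on the
likelihood under which vacuous expectations about the chances of a
categorical variable persist, whatever the set of priors. The journal
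version of their work is \cite{Piatti2009}. The corresponding question
for one-parameter exponential families is studied in
\cite{Benavoli2011}.

In this paper we give a simpler proof of that theorem. The original
argument first shows that suitable priors concentrate near the maximizers
of the function of interest, and then deduces the limit of the ratio in
Bayes' rule. We show that there is no need to locate the mass of the
priors. The numerator and the denominator of the ratio can each be
bounded by one inequality that is valid on the whole parameter space.

Sections~\ref{sec:latent} and~\ref{sec:priors} fix the setting.
Section~\ref{sec:main} contains the theorem, its complete proof, and a
comparison with earlier arguments. The appendices discuss the hypotheses
and derive the consequences for prediction; the proof does not depend on
them.

\section{Latent Variables and Their Likelihood}\label{sec:latent}

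We use the model of \cite{Piatti2007}. The \emph{latent} variables
$\ux_1,\ux_2,\ldots$ take values in $\mathcal{X}=\{x_1,\ldots,x_k\}$.
They are independent and identically distributed given their chances
$\theta$, which lie in the compact simplex
$$\Theta:=\Big\{\theta\in[0,1]^k \,\Big|\, \sum_{j=1}^k\theta_j=1\Big\}.$$
Each $\ux_i$ is seen only through a \emph{manifest} variable $\us_i$,
generated from $\ux_i$ alone according to a known law. A dataset
$\uss=(s_1,\ldots,s_N)$ thus has likelihood
$$L(\theta):=\P(\uss\giv\theta)
=\prod_{i=1}^N\sum_{j=1}^k\P(\us_i=s_i\giv\ux_i=x_j)\,\theta_j,$$
with densities in place of probabilities for continuous manifest
variables.

This function is a polynomial, hence bounded on $\Theta$. We do not use
its particular form: as in \cite[Theorem~3]{Piatti2007}, $L$ may be any
measurable function with
$$0\leq L\leq M<\infty.$$

\section{Sets of Priors}\label{sec:priors}

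Prior beliefs are described by a non-empty set $\mzero$ of probability
distributions on $\Theta$. Let $f$ be a bounded measurable function on
$\Theta$, with supremum $f_{\max}$, and let $\E_p(f)$ be its expectation
under a prior $p$. When $\E_p(L)>0$, Bayes' rule gives
$$\E_p(f\giv\uss)=\frac{\E_p(Lf)}{\E_p(L)}.$$
The prior and posterior \emph{upper expectations} are\footnote{One may
prefer to declare the posterior vacuous when some priors give the data
probability zero. Theorem~\ref{thm:main} then holds a fortiori.}
$$\uE(f):=\sup_{p\in\mzero}\E_p(f),\qquad
\uE(f\giv\uss):=\sup_{p\in\mzero,\ \E_p(L)>0}\E_p(f\giv\uss).$$
An upper expectation is \emph{vacuous} if it equals $f_{\max}$. Lower
expectations are defined by infima, so that $\lE(f)=-\uE(-f)$, and
statements about them follow by changing the sign of $f$. The only
feature of a near-ignorance prior that we need is that $\uE(f)$ is
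vacuous for the function at hand.

\section{Persistence of Vacuous Expectations}\label{sec:main}

Case (a) below contains Theorem~1 of \cite{Piatti2007}, which asks for
continuity of $L$ in a neighborhood of the maximizers. Case (b) is the
weaker hypothesis given in the footnote to that theorem.

\begin{thm}[Piatti, Zaffalon, Trojani and Hutter]\label{thm:main}
Let $f$ be a bounded measurable function on $\Theta$ with
$\uE(f)=f_{\max}$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $f$ is continuous, and $L$ is continuous and strictly positive
at every point where $f=f_{\max}$;
\item[(b)] $\lim_{\delta\downarrow0}\inf_{\Theta_\delta}L>0$, where
$\Theta_\delta:=\{\theta\in\Theta\giv f(\theta)\geq f_{\max}-\delta\}$.
\end{itemize}
Then $\uE(f\giv\uss)=f_{\max}$.
\end{thm}

\begin{proof}
Define the \emph{gap} $g:=f_{\max}-f\geq0$. We claim that
\begin{equation}\label{eq:c}
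c:=\inf_{\Theta}\,(L+g)>0.
\end{equation}
Otherwise $L$ and $g$ both tend to $0$ along some sequence of points.
This contradicts (b), because the sequence eventually lies in each
$\Theta_\delta$. It contradicts (a), because a subsequence converges in
$\Theta$, and at its limit continuity gives first $g=0$ and then $L=0$.

Now take expectations in $L\geq c-g$ and in $Lg\leq Mg$. For every prior
$p$ with $\E_p(g)<c$ we obtain $\E_p(L)>0$ and
\begin{equation}\label{eq:bound}
0\;\leq\; f_{\max}-\E_p(f\giv\uss)\;=\;\frac{\E_p(Lg)}{\E_p(L)}
\;\leq\;\frac{M\,\E_p(g)}{c-\E_p(g)}.
\end{equation}
Since $\inf_{p\in\mzero}\E_p(g)=f_{\max}-\uE(f)=0$, the right-hand side
can be made arbitrarily small with $p\in\mzero$.
\end{proof}

What has been saved? The route laid out in
\cite[Appendix~A]{Piatti2007} has three parts.\footnote{These results are
stated without proof in \cite{Piatti2007}, and \cite{Piatti2009} defers
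its proofs to an appendix. Our comparison is based on the statements in
\cite{Piatti2007}; we have not examined the text of that later appendix.}
Theorem~2 there shows that densities whose expectations tend to
$f_{\max}$ give each $\Theta_\delta$ a probability tending to one.
Theorem~3 shows that, under (b), their posterior expectations also tend
to $f_{\max}$. Remark~1 passes from continuity to (b), in the case of a
unique maximizer. In the proof above, the verification of (\ref{eq:c})
plays the role of the remark, for any set of maximizers, and the single
line (\ref{eq:bound}) replaces both theorems. No probability of a set is
estimated, no integral is split, and no limit of distributions is taken.
Only linearity and monotonicity of $\E_p$ are used, so the priors need
not have densities, and may even be finitely additive.

The ingredients have precedents. Replacing a splitting of the domain by a
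global inequality, to which a positive linear functional is then applied,
is the device of the usual proof of Korovkin's approximation theorem
\cite{Korovkin1953}. Bounds with a denominator like that in
(\ref{eq:bound}) occur in the stability theory of Bayes' rule, where two
priors at a small distance are compared \cite{Sprungk2020}. Gong and Meng
\cite[Theorem~5.8]{Gong2017} show that vacuous probabilities persist
after conditioning on an event of positive lower probability. In their
statement the denominator of Bayes' rule is bounded away from zero by
assumption. In Theorem~\ref{thm:main} it need not be, and the purpose of
(\ref{eq:c}) is to control it for the priors that matter.

The main application in \cite{Piatti2007} concerns a future dataset
$\uxs'\in\mathcal{X}^{N'}$ with counts $n_1',\ldots,n_k'$. Its lower and
upper probabilities, $\lP$ and $\uP$, are the lower and upper
expectations of
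$$f_{\uxs'}(\theta):=\prod_{j=1}^k\theta_j^{n_j'}.$$
By the weighted inequality of arithmetic and geometric means, this
function has the unique maximizer
$\mathbf{f}':=(n_1'/N',\ldots,n_k'/N')$. We recover Corollary~1 of
\cite{Piatti2007}; the derivation is in Appendix~\ref{app:corollaries}.

\begin{cor}\label{cor:main}
Suppose that $L$ is continuous and strictly positive on $\Theta$. If
$\lP(\uxs')=0$ and $\uP(\uxs')=f_{\uxs'}(\mathbf{f}')$, then
$$\lP(\uxs'\giv\uss)=0,\qquad
\uP(\uxs'\giv\uss)=f_{\uxs'}(\mathbf{f}').$$
\end{cor}

Inequality (\ref{eq:bound}) also identifies priors that resist the data.
We illustrate this with a variant of the diagnostic test of
\cite{Piatti2007} in which the likelihood has a zero.

\begin{exmp}\label{exmp:test}\rm
Let $\theta\in[0,1]$ be the prevalence of a disease and take
$f(\theta)=\theta$, so that $g(\theta)=1-\theta$. A test gives no false
positives, but misses the disease with probability
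$\varepsilon\in(0,1)$. After $N$ tests, of which $n\geq1$ are positive,
$$L(\theta)=\big((1-\varepsilon)\theta\big)^n
\big(1-(1-\varepsilon)\theta\big)^{N-n}\;\geq\;\ell\,\theta^n,$$
where $\ell:=L(1)=(1-\varepsilon)^n\varepsilon^{N-n}\in(0,1)$. By
Bernoulli's inequality,
$$L(\theta)+g(\theta)\;\geq\;
\frac{\ell}{n}\big(\theta^n+n(1-\theta)\big)\;\geq\;\frac{\ell}{n}.$$
Hence (\ref{eq:bound}), with $M=1$, shows that every prior of mean
$1-\eta$, where $\eta<\ell/n$, has posterior mean at least
$1-n\eta/(\ell-n\eta)$. If $\uE(\theta)=1$, then $\mzero$ contains such
priors with $\eta$ as small as we please. No number of negative results
can therefore bring the upper probability of disease below one.\eoe
\end{exmp}

\begin{exmp}\label{exmp:idm}\rm
Now let the test be perfect, $\varepsilon=0$, and suppose that at least
one result is negative. Then $L$ and $g$ both vanish at $\theta=1$, so
$c=0$. Learning does become possible: the IDM with parameter $s>0$ has
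$\uE(\theta)=1$ and $\uE(\theta\giv\uss)=(n+s)/(N+s)<1$
\cite{Walley1996}.\eoe
\end{exmp}

\section{Conclusions}\label{sec:conclusions}

We have derived the theorem of Piatti, Zaffalon, Trojani and Hutter from
one observation: under either of their hypotheses, the likelihood and the
gap cannot be small at the same point. A prior with a small expected gap
then gives the data a probability bounded away from zero, and so its
expected gap is still small after updating.

The resulting bound holds for each prior separately. It therefore applies
also to sets of priors that are almost, but not exactly, vacuous about
$f$: if $\eta:=f_{\max}-\uE(f)<c$, then
$f_{\max}-\uE(f\giv\uss)\leq M\eta/(c-\eta)$.

\begin{appendix}

\section{Technical remarks}\label{app:technical}

In this appendix we show that neither condition (\ref{eq:c}) nor the
boundedness of the likelihood can be omitted.

\begin{rem}\rm
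Let $f$ and $L$ be continuous, with $Lg$ not identically zero. If $c=0$,
then there is a convex set $\mzero$ of densities, closed in the $L^1$
norm, with $\uE(f)=f_{\max}$ and $\uE(f\giv\uss)<f_{\max}$.

Indeed, let $q$ be the uniform density and put
$a:=\E_q(Lg)/(M+1)>0$. Let $\mzero$ be the set of densities $p$ with
$\E_p(Lg)\geq a\,\E_p(L)$, which is closed and convex. For $0<t<1$ the
set $\{L+g<t\}$ is non-empty and open in $\Theta$, so it carries a
density $r_t$. The mixture $p_t:=tq+(1-t)r_t$ satisfies
$$\E_{p_t}(Lg)\geq t\,\E_q(Lg),\quad
0<\E_{p_t}(L)\leq t(M+1),\quad
\E_{p_t}(g)\leq t\,(\E_q(g)+1).$$
The first two relations show that $p_t$ belongs to $\mzero$ and can be
updated. The third gives $\uE(f)=f_{\max}$. By the definition of
$\mzero$, however, $\uE(f\giv\uss)\leq f_{\max}-a$.
\end{rem}

\begin{rem}\rm
The bound on $L$ is automatic in the model of Section~\ref{sec:latent},
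but it must be assumed for an abstract likelihood. On $[0,1]$ take
$f(\theta)=1-\theta$, $L(\theta)=1/(1-\theta)$ for $\theta<1$, and
$L(1)=1$. Both (a) and (b) hold. For $0<t<1/2$, let $p_t$ spread mass
$1-t$ uniformly on $[0,t]$ and mass $t$ uniformly on $[1-t,1-t/2]$. Then
$\E_{p_t}(g)\leq2t$, $\E_{p_t}(L)\leq3$ and $\E_{p_t}(Lg)\geq1/2$. For
the set of these priors, $\uE(f)=1$ but $\uE(f\giv\uss)\leq5/6$.
\end{rem}

\section{Predictive consequences of Theorem \ref{thm:main}}
\label{app:corollaries}

The next statement collects the consequences listed in
\cite[Appendix~B]{Piatti2007}. Its continuity assumptions are automatic
in the model of Section~\ref{sec:latent}. Parts (i) and (ii) together
give Corollary~\ref{cor:main}.

\begin{cor}
Let $\uxs'\in\mathcal{X}^{N'}$ be a future dataset.
\begin{itemize}
\item[(i)] If $\uP(\uxs')=f_{\uxs'}(\mathbf{f}')$ and $L$ is continuous
and positive at $\mathbf{f}'$, then $\uP(\uxs'\giv\uss)=\uP(\uxs')$.
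\item[(ii)] If $\lP(\uxs')=0$ and $L$ is continuous and positive at every
zero of $f_{\uxs'}$, then $\lP(\uxs'\giv\uss)=0$.
\item[(iii)] Let $\uxs'=(x_i,\ldots,x_i)$. If $\uE(\theta_i)=1$ and $L$
is continuous and positive at the vertex $\theta_i=1$, then
$\uP(\uxs'\giv\uss)=1$, and $\lP(\mathbf{y}\giv\uss)=0$ for every other
$\mathbf{y}\in\mathcal{X}^{N'}$.
\end{itemize}
\end{cor}

\begin{proof}
Parts (i) and (ii) are Theorem~\ref{thm:main}(a) applied to $f_{\uxs'}$
and to $-f_{\uxs'}$. In (iii), the inequality
$\theta_i^{N'}\geq1-N'(1-\theta_i)$ gives $\uP(\uxs')=1$, so
$\uP(\uxs'\giv\uss)=1$ by (i). The last assertion follows from
$0\leq f_{\mathbf{y}}\leq1-f_{\uxs'}$.
\end{proof}

\end{appendix}

\end{document}
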